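\documentclass[12pt,journal,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{\LARGE Optimal Intervention in Slotted-Aloha\\ and the Number of Selfish Users It Can Serve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users of a random access channel can be restrained without money by a device that observes the channel and discards some of their packets. We study the limits of such \emph{intervention} when each user privately chooses a fixed transmission probability and the device observes $L$ slots. First, for every memoryless monitor with finitely many signals, every $L$ and every target probability up to $1/3$, we find the best of all intervention rules. It is a threshold test on the posterior expected number of transmissions of the user. Second, we show that intervention has a capacity. Consider a symmetric channel with bounded multipacket reception and maximum Aloha throughput $R^*$, on which only decoded packets reveal their senders. About $R^*L$ users can each be given a throughput of order $1/L$. Under every rule and in every Nash equilibrium, pure or mixed, all but $(R^*+\epsilon)L$ users have a throughput that is exponentially small in $L$. On the collision channel the capacity is $L/e$ users. For equally weighted users and pure equilibria, we also determine the limiting optimal welfare below capacity and, on the collision channel with ternary feedback, the exponent of the collapse above it. Linear pricing has no such limit.
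\end{abstract}

\section{Introduction}\label{sec:intro}

A random access protocol works only if its users hold back. A station that raises its transmission probability gains throughput at the expense of its neighbors, and if all stations do so the channel carries nothing but collisions \cite{Cagalj}. A designer who cannot trust the stations must make restraint profitable.

One way is \emph{pricing}, which charges the users for their traffic \cite{JinKesidis}. Another is \emph{intervention}, introduced by Park and van der Schaar \cite{Stackelberg,Theory}, in which a device degrades the service of users who appear to transmit too often. Intervention needs no billing system, and it has been implemented in 802.11 access points by withholding acknowledgments \cite{Patras}. It costs nothing if the transmission probabilities are known exactly. A real device, however, sees only finitely many slots, and must sometimes punish compliant users.

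Canzian, Xiao, Zorzi and van der Schaar \cite{Source,Journal} compared the two schemes in slotted-Aloha. They considered linear prices and affine intervention rules, and modeled the estimation error as additive uniform noise of a given size. When the noise is known to everybody, they found numerically that intervention is better in small networks and deteriorates quickly in large ones. This leaves two questions. What is the best intervention rule? And is the deterioration due to the rules and the noise model, or is there a limit that no rule can overcome?

The closest answer to the first question is in \cite{Imperfect}. There, users choose between two given probabilities, the device counts idle slots, and the optimal rule is a likelihood ratio test. That paper proposes a continuum of actions and finer signals as open directions. With a continuum of actions, the design becomes a moral hazard problem with infinitely many constraints. The usual method keeps only the first order condition, which leads to rules based on the score of the observations \cite{Holmstrom}. This method can fail, because a rule that deters small deviations may reward large ones \cite{Mirrlees}. Its known justifications assume additive effort costs and restrict the shape of the signal distribution \cite{Rogerson,Jewitt}. The recent result of \cite{AzevedoWolff} relaxes these restrictions to a tail condition when the reservation utility is high. None of these results applies here, since a user's payoff is the product of its action and its probability of passing a test.

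On the second question, the review strategies of \cite{Phan} become nearly efficient as the observation period grows for a fixed number of users, and \cite{Radosavac} studies how fast a misbehaving station can be detected. For general repeated games, Sugaya and Wolitzky \cite{SugayaWolitzky} show that cooperation fails when the information available per player is much smaller than the discount rate, and that collective punishments are much weaker than individual ones (see also \cite{FLP}). Their conditions are orders of magnitude. To our knowledge, no sharp limit on the size of a network under intervention is known.

In this paper we answer both questions for the game of \cite{Source}, in which each user picks one transmission probability and keeps it. We replace the additive noise by the actual observation of $L$ slots, and we allow every rule.

In the first part the monitor is an arbitrary memoryless channel with finitely many outputs. For every target probability up to $1/3$ that can be enforced at all, the optimal rule adds up the posterior probabilities that the user transmitted in each slot, and compares the sum with a threshold (Theorem~\ref{th:rule}). The result is exact for every $L$ and every number of users. The main step is an inequality for threshold tests, valid for all signal distributions, which rules out large deviations from the target (Lemma~\ref{lem:key}).

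In the second part we consider large networks on symmetric channels with bounded multipacket reception, where only decoded packets reveal their senders. Let $R^*$ be the maximum Aloha throughput. Intervention can serve about $R^*L$ users, and in every equilibrium, pure or mixed, all but $(R^*+\epsilon)L$ users get an exponentially small throughput (Theorem~\ref{th:cap}). The reason is that the device must expect to decode at least one packet from each user it restrains. It cannot get more packets by letting the users transmit more, because collisions destroy the evidence together with the data. For equal weights and pure equilibria, we then find the optimal welfare below capacity (Theorem~\ref{th:below}) and, on the collision channel with ternary feedback, the exponent above it (Theorem~\ref{th:above}). Table~\ref{tab:1} shows what this means for the choice between the schemes.

\begin{table}
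\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Incentive scheme} & $n/L\to\rho<R^*$ & $n/L\to\rho>R^*$\\
\hline
Best linear pricing & tends to $1$ & tends to $1$\\
\hline
Best intervention & tends to a limit smaller than $1$ & at least a constant times $L$\\
\hline
\end{tabular}
\caption{Loss of logarithmic utility per user with respect to compliant users ($n$ equally weighted users, symmetric channel, pure equilibria).}
\label{tab:1}
\end{table}

Section~\ref{sec:sys} describes the channel and the monitor, and Section~\ref{sec:game} the games. Section~\ref{sec:gen} derives the optimal rules. Section~\ref{sec:large} treats large networks, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{System model}\label{sec:sys}

There are $n$ users, and we assume the following.
\begin{itemize}
\item Time is slotted, and every user is always backlogged.
\item User $i$ chooses an action $p_i\in[0,1]$ once. It then transmits in each slot with probability $p_i$, independently of everything else. As in \cite{Source}, there is no scheduling or other coordination.
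\item If $X$ is the set of transmitters in a slot, the receiver decodes a set $D\subseteq X$ and the device observes a signal $Y$ in a finite set $\mathcal Y$. The pair $(D,Y)$ is drawn from a fixed law given $X$, independently across slots.
\item The device observes $L\ge1$ slots, with signals $\bY=(Y_1,\dots,Y_L)$.
\end{itemize}
The throughput of user $i$ at the profile $p=(p_1,\dots,p_n)$ is $T_i(p)=\Prob_p(i\in D)$. It is proportional to $p_i$ when the other actions $p_{-i}$ are fixed. We say that the monitor \emph{identifies packets} if $D$ is a function of $Y$. We write $N_i$ for the number of observed slots in which $i$ is decoded.

Section~\ref{sec:gen} needs nothing more. In Section~\ref{sec:large} we use a \emph{symmetric channel}, which is a bounded version of the multipacket reception model of \cite{Ghez}. For some integer $M\ge1$:
\begin{itemize}
\item Given $X$, the law of $|D|$ depends only on $|X|$, and $D$ is uniform among the subsets of $X$ of its size. If $|X|>M$, then $D$ is empty.
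\item The probability $d_k$ that a given one of $k$ transmitters is decoded is nonincreasing in $k$, and $d_1>0$. These reception laws do not depend on $n$ or $L$.
\item The signal is $Y=(D,Z)$, where $Z$ is drawn from a law that depends only on $D$ and $\min\{|X|,M+1\}$.
\end{itemize}
The \emph{finest} signal is $Z=\min\{|X|,M+1\}$. The throughput of a Poisson population with load $G$, and its maximum, are
\begin{equation}
R(G)=\sum_{k=1}^M k d_k\, e^{-G}\frac{G^k}{k!},\qquad R^*=R(G^*)=\max_{G\ge0}R(G).
\end{equation}
The \emph{collision channel} has $M=1$ and $d_1=1$, so that $R^*=1/e$. Its finest signal is ternary feedback (idle, success, collision) together with the name of the successful user.

\section{Game model and design problem formulation}\label{sec:game}

The designer announces a rule for each user, and the users then choose their actions simultaneously. The channel and the monitor are known to all. User $i$ values a throughput $T$ at $\theta_i\ln T$, where $\theta_i>0$, and the social welfare is the sum of the utilities. The rules \emph{sustain} $p$ if $p$ is a Nash equilibrium ($NE$).

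\subsection{Pricing}

A pricing rule is a function $f_i:\mathcal Y^L\to[0,\infty)$, and gives the utility
\begin{equation}
U_i^P(p)=\theta_i\ln T_i(p)-\E_p[f_i(\bY)].
\end{equation}
As in \cite{Source}, payments count as a loss of welfare. The rule is \emph{linear} if $f_i=c_iN_i$.

\subsection{Intervention}

An intervention rule is any function $g_i:\mathcal Y^L\to[0,1]$. After observing $\bY$, the device lets each decoded packet of user $i$ pass with probability $g_i(\bY)$. As in \cite{Source}, the traffic of the observation period is neglected. Thus
\begin{equation}
F_i(p)=\E_p[g_i(\bY)],\qquad T_i^I(p)=T_i(p)F_i(p),\qquad U_i^I(p)=\theta_i\ln T_i^I(p).
\end{equation}
A rule may depend on the whole record, so collective punishments are allowed. A device that acts while it listens is also covered. If a session has at most $L+1$ slots and each packet is treated according to the earlier slots, then $g_i$ is the average of the rules used in the individual slots.

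The Intervention Design problem is
\begin{align*}
\textbf{ID}\qquad &\sup_{g_1,\dots,g_n,\;p}\ \sum_{i=1}^n U_i^I(p)\\
&\text{subject to: }\ T_i^I(p)\ge T_i^I(q,p_{-i}),\quad\forall\,q\in[0,1],\ \forall\,i .
\end{align*}
In Theorem~\ref{th:cap} we also consider \emph{mixed} $NE$s. In these, the users draw their actions privately and independently, and each maximizes the expectation of its $T_i^I$.

\section{Arbitrary monitoring}\label{sec:gen}

In this section we fix a user $i$ and a target profile $p$ with $0<p_i<1$. We look for the cheapest rule that makes $p_i$ a best response to $p_{-i}$. The rule of one user does not affect the utilities of the others, so the users can be treated one at a time.

\subsection{Pricing design}

The linear prices of \cite{Source} carry over to observed packets.

\begin{proposition}\label{prop:price}
Assume that the monitor identifies packets and that $T_i(p)>0$. A linear rule makes $p_i$ a best response if and only if $c_i=\theta_i/(LT_i(p))$. The expected payment is then $\theta_i$, for every $L$.
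\end{proposition}

\begin{IEEEproof}
Up to a constant, the utility of the action $q$ is $\theta_i\ln q-c_iLT_i(p)q/p_i$. This function is concave, and its derivative vanishes at $p_i$ exactly for the stated price.
\end{IEEEproof}

\subsection{Intervention design}

Define
\begin{equation}
\pi_i(y)=\Prob_p(i\in X\mid Y=y),\qquad W_i=\sum_{t=1}^L\pi_i(Y_t),\qquad m_i=(L+1)p_i-1 .
\end{equation}
Thus $W_i$ is the posterior expected number of transmissions of user $i$, computed as if everybody complied. With $x_+=\max\{x,0\}$, let
\begin{equation}\label{eq:Phi}
\Phi_i(p)=\inf_{\lambda\ge0}\E_p\big[\big(1-\lambda(W_i-m_i)\big)_+\big].
\end{equation}
In risk analysis such a quantity is called a buffered probability \cite{Uryasev}. We have $\Prob_p(W_i\le m_i)\le\Phi_i(p)\le1$. Since $W_i$ takes finitely many values, $\Phi_i(p)>0$ if and only if $\Prob_p(W_i\le m_i)>0$.

Let $P_0$ and $P_1$ be the laws of one signal when $i$ is silent and when $i$ transmits, with the others using $p_{-i}$. Under the action $q$ the law is $P_q=(1-q)P_0+qP_1$. Signals with $P_{p_i}(y)=0$ occur under no action of $i$, and we ignore them. By Bayes' rule,
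\begin{equation}\label{eq:bayes}
\frac{P_1(y)-P_0(y)}{P_{p_i}(y)}=\frac{\pi_i(y)-p_i}{p_i(1-p_i)} .
\end{equation}

\begin{lemma}\label{lem:foc}
For every intervention rule,
\begin{equation}\label{eq:foc}
\frac{\partial}{\partial p_i}\big(p_iF_i(p)\big)=\frac{\E_p[g_i\,(W_i-m_i)]}{1-p_i}.
\end{equation}
If this derivative is zero, then $F_i(p)\le\Phi_i(p)$.
\end{lemma}

\begin{IEEEproof}
Differentiating the product law and using Eq.~(\ref{eq:bayes}) gives $p_i\,\partial F_i/\partial p_i=\E_p[g_i(W_i-Lp_i)]/(1-p_i)$. Adding $F_i$ gives Eq.~(\ref{eq:foc}). If the derivative is zero, then for every $\lambda\ge0$
\[
F_i(p)=\E_p\big[g_i\,\big(1-\lambda(W_i-m_i)\big)\big]\le\E_p\big[\big(1-\lambda(W_i-m_i)\big)_+\big].
\]
\end{IEEEproof}

A \emph{threshold rule} has the form
\begin{equation}\label{eq:thr}
g_i=\one\{W_i<\kappa\}+\alpha\,\one\{W_i=\kappa\},
\end{equation}
where $\kappa$ is a possible value of $W_i$ and $0<\alpha\le1$. For each $x\in(0,1]$, exactly one threshold rule has $F_i(p)=x$. The statistic $W_i$ is tuned to the target, and in general it is not sufficient for testing any other action. The next lemma shows that it nevertheless detects all larger actions well enough.

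\begin{lemma}\label{lem:key}
For a threshold rule, let $F(q)=F_i(q,p_{-i})$, $\eta=-p_iF'(p_i)/F(p_i)$ and $r=p_i/(1-p_i)$. For every $q=(1+\delta)p_i\in(p_i,1]$,
\begin{equation}\label{eq:key}
F(q)\le F(p_i)\exp\Big(-2\eta\Big(\sqrt{1+\delta-r\delta^2/4}-1\Big)\Big).
\end{equation}
Moreover, if $p_i\le1/3$, then $2\big(\sqrt{1+\delta-r\delta^2/4}-1\big)>\ln(1+\delta)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\begin{theorem}\label{th:rule}
Let $T_i(p)>0$. Every intervention rule that makes $p_i$ a best response satisfies $T_i^I(p)\le T_i(p)\Phi_i(p)$. If $p_i\le1/3$ and $\Phi_i(p)>0$, then the threshold rule with $F_i(p)=\Phi_i(p)$ makes $p_i$ the unique best response, and so attains this bound.
\end{theorem}

\begin{IEEEproof}
User $i$ maximizes $qF(q)$, where $F(q)=F_i(q,p_{-i})$. The bound therefore follows from Lemma~\ref{lem:foc}.

Assume now that $p_i\le1/3$ and $\Phi_i(p)>0$. Along the threshold rules, $\E_p[g_i(W_i-m_i)]$ is a continuous function of $x=F_i(p)$. It is nonpositive for small $x$, because $\Prob_p(W_i\le m_i)>0$, and it equals $1-p_i>0$ at $x=1$. Take its largest zero $x$. The corresponding threshold satisfies $\kappa\ge m_i$.

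If $\kappa>m_i$, the last inequality in the proof of Lemma~\ref{lem:foc} is an equality for $\lambda=1/(\kappa-m_i)$. If $\kappa=m_i$, then $W_i\ge m_i$ always and $\alpha=1$, and there is equality for all large $\lambda$. In both cases $x=\Phi_i(p)$. By Eq.~(\ref{eq:foc}) this rule has $\eta=1$, so Lemma~\ref{lem:key} gives $qF(q)<p_iF(p_i)$ for all $q>p_i$.

Suppose that $qF(q)\ge p_iF(p_i)$ for some $q<p_i$. Then $qF(q)$ attains its maximum over $[0,p_i]$ at some $q^*\in(0,p_i)$. Build a new rule as follows. Keep each signal independently with probability $q^*/p_i$, replace it otherwise by a fresh sample from $P_0$, and then apply $g_i$. The new rule has the pass probability $\tilde F(q)=F(qq^*/p_i)$, so $q\tilde F(q)$ has zero derivative at $p_i$. By Lemma~\ref{lem:foc},
\[
F(q^*)=\tilde F(p_i)\le\Phi_i(p)=F(p_i).
\]
Hence $q^*F(q^*)<p_iF(p_i)$, a contradiction.
\end{IEEEproof}

\begin{corollary}
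The \textbf{ID} problem restricted to targets $p\in(0,1/3]^n$ has the value
\[
\sup_{p\in(0,1/3]^n}\ \sum_{i=1}^n\theta_i\ln\big(T_i(p)\Phi_i(p)\big).
\]
Here the users may still deviate to any action in $[0,1]$.
\end{corollary}

\subsection{Comparison between pricing and intervention}

Linear pricing costs user $i$ exactly $\theta_i$. Optimal intervention costs $-\theta_i\ln\Phi_i(p)$ when $p_i\le1/3$, so it is the better scheme exactly when $\Phi_i(p)>1/e$. A simple rule shows that one expected packet is enough for intervention to win.

\begin{proposition}\label{prop:geo}
Assume that the monitor identifies packets and that $(L+1)T_i(p)\ge1$. The rule $g_i=\big(1-\frac{1}{(L+1)T_i(p)}\big)^{N_i}$, with $0^0=1$, makes $p_i$ a best response and has $F_i(p)=\big(\frac{L}{L+1}\big)^L>1/e$.
\end{proposition}

\begin{IEEEproof}
Under the action $q$, $N_i$ is binomial with parameters $L$ and $T_i(p)q/p_i$. Hence $qF_i(q,p_{-i})=q\big(1-\frac{q}{(L+1)p_i}\big)^L$. Since $(L+1)p_i\ge1$, the maximum over $[0,1]$ is at $q=p_i$.
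\end{IEEEproof}

This rule uses only the user's own packets, whereas the optimal rule uses every slot. For example, on the collision channel with ternary feedback, let $K$ be the number of observed collisions, $\zeta>0$ the probability of a collision, and $b_i=\prod_{j\ne i}(1-p_j)$. Then
\begin{equation}\label{eq:Wcol}
W_i=N_i+\frac{p_i(1-b_i)}{\zeta}\,K ,
\end{equation}
so each user is charged with its own packets and with a share of the collisions. We show next that in a large network the second term cannot make up for a shortage of packets.

\section{Large networks}\label{sec:large}

From now on the channel is symmetric. A rule for any signal can be simulated from the finest signal, so it suffices to prove upper bounds on the throughput for the finest signal.

\subsection{The number of users that can be served}

Let $w_i(Y)=\pi_i(Y)-\one\{i\in D\}$ be the part of the evidence against $i$ that does not carry its name. Its mean is $p_i-T_i(p)$. With $V_i=\sum_{t=1}^L\big(w_i(Y_t)-\E_pw_i\big)$ we obtain
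\begin{equation}\label{eq:split}
W_i-m_i=N_i+V_i+1-p_i-LT_i(p).
\end{equation}

\begin{lemma}\label{lem:anon}
There is a constant $C\ge1$, depending only on $M$, such that the following holds for every $n$ and every $p\in[0,1]^n$, where $G=\sum_jp_j$.
\begin{itemize}
\item[(a)] $T_i(p)\le\Prob_p(|X|\le M)\le2^Me^{-G/2}$.
\item[(b)] The users with $p_i\le\gamma$ have a total throughput of at most $R^*+M\gamma$.
\item[(c)] Let the signal be the finest one, let $0<p_i<1$, and let at least $J>M$ users $j$ have $p_j\ge p_i$. Then, for $0\le s\le1/4$,
\[
\Var_p(V_i)\le\frac{CL}{(J-M)^2},\qquad \E_p\big[e^{-s(J-M)V_i}\big]\le e^{CLs^2}.
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:anon}.
\end{IEEEproof}

\begin{theorem}\label{th:cap}
For every symmetric channel and every $\epsilon\in(0,R^*)$ there are $c>0$ and $L_0$ such that the following holds for $L\ge L_0$.
\begin{itemize}
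\item[(a)] If $n\le(R^*-\epsilon)L$, some intervention rules sustain a profile with $T_i^I\ge1/(eL)$ for all $i$.
\item[(b)] For every $n$, all intervention rules and every $NE$, pure or mixed, at most $(R^*+\epsilon)L$ users have an expected throughput of $e^{-cL}$ or more.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Since $d_k$ is nonincreasing, $T_i$ is nonincreasing in the actions of the other users.

(a) Let $n_0=\lfloor(R^*-\epsilon)L\rfloor$ and $p_i=G^*/n_0$. For $n=n_0$ we have $n_0T_i(p)\to R^*$, so $LT_i(p)\ge1$ for large $L$. This remains true with fewer users. Apply Proposition~\ref{prop:geo} to each user.

(b) Choose $\gamma\in(0,1/4)$ such that
\[
\gamma+\frac{R^*+M\gamma}{1-2\gamma}\le R^*+\epsilon ,
\]
and let $c=\gamma^4/(32C)$. Let $\sigma$ be a mixed $NE$, with expected throughputs $\tau_i$. Let $a_i$ be the smallest point of the support of $\sigma_i$, and number the users so that $a_1\ge a_2\ge\cdots$. The expected throughput against $\sigma_{-i}$ is a polynomial in the action of $i$, so $a_i$ is a best response. Writing $p=(a_i,p_{-i})$, we have $p\ge a$ almost surely, and
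\[
\tau_i=\int T_i(p)F_i(p)\,d\sigma_{-i}(p_{-i}),\qquad T_i(p)\le T_i(a).
\]

We may assume that some $\tau_j\ge e^{-cL}$. By Lemma~\ref{lem:anon}(a), $\sum_ja_j\le3cL$ for large $L$. Every user $i>\gamma L$ therefore has $a_i\le3c/\gamma\le\gamma$. By Lemma~\ref{lem:anon}(b), at most $L(R^*+M\gamma)/(1-2\gamma)$ of these users have $LT_i(a)\ge1-2\gamma$. It remains to show that $\tau_i<e^{-cL}$ whenever $i>\gamma L$ and $LT_i(a)<1-2\gamma$.

Take such a user, with $\tau_i>0$. Then $0<a_i<1$, and by Eq.~(\ref{eq:foc}) its first order condition is
\[
\int T_i(p)\,\E_p[g_i(W_i-m_i)]\,d\sigma_{-i}(p_{-i})=0 .
\]
Here $W_i$, and $V_i$ below, are those of the profile $p$. By Eq.~(\ref{eq:split}), $W_i-m_i\ge V_i+\gamma$. Let $Q$ be the law of $(p_{-i},\bY)$ reweighted by the density $T_i(p)g_i(\bY)/\tau_i$, which is at most $1/\tau_i$. Then $\E_QV_i\le-\gamma$.

Apply Lemma~\ref{lem:anon}(c) to each $p$, with $J=\lceil\gamma L\rceil\le i$ and $s=\gamma^2/(4C)$. By Jensen's inequality,
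\[
e^{s(J-M)\gamma}\le\E_Q\big[e^{-s(J-M)V_i}\big]\le e^{CLs^2}/\tau_i .
\]
For large $L$ we have $J-M\ge\gamma L/2$, and so $\tau_i\le e^{-\gamma^4L/(16C)}<e^{-cL}$.
\end{IEEEproof}

\subsection{Social welfare below and above capacity}

Let $\theta_i=1$ for all $i$, and let $u^I(n,L)$ be the value of the \textbf{ID} problem divided by $n$. The targets are not restricted. For a Poisson variable $N_\mu$ with mean $\mu$, define
\begin{equation}\label{eq:phi}
\varphi(\mu)=\inf_{\lambda\ge0}\E\big[\big(1-\lambda(N_\mu+1-\mu)\big)_+\big],\qquad h(\mu)=\ln\big(\mu\varphi(\mu)\big).
\end{equation}
Let $H$ be the least concave majorant of $h$ on $[1,\infty)$.

\begin{theorem}\label{th:below}
On a symmetric channel, let $L\to\infty$ and $n/L\to\rho\in(0,R^*)$, and put $\bar\mu=R^*/\rho$. Then
\[
u^I(n,L)+\ln L\to H(\bar\mu),\qquad\text{and}\qquad \ln\bar\mu-1<H(\bar\mu)\le\ln\bar\mu .
\]
\end{theorem}

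\begin{IEEEproof}
See Appendix~\ref{app:below}.
\end{IEEEproof}

The limit depends on the channel only through $R^*$, and does not depend on the side information $Z$. For the regime above capacity, let $\kl(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$ and
\[
\zeta(G)=1-(1+G)e^{-G},\qquad x(G)=\frac{1-\rho/G}{1-e^{-G}} .
\]
If $\rho>1/e$, then $0\le x(G)<1$ for all $G\ge\rho$.

\begin{theorem}\label{th:above}
On the collision channel with ternary feedback, let $L\to\infty$ and $n/L\to\rho\in(1/e,\infty)$. Then
\[
\frac{u^I(n,L)}{L}\to-I(\rho),\qquad I(\rho)=\inf_{G\ge\rho}\kl\big(x(G)\zeta(G),\zeta(G)\big)>0 .
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:above}.
\end{IEEEproof}

\subsection{Comparison between pricing and intervention and some results}

Let $u^C(n,L)$ be the best welfare per user with compliant users. Let $u^P(n,L)$ be the best welfare per user in a pure $NE$ under linear pricing.

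\begin{corollary}\label{cor:cmp}
On a symmetric channel with $\theta_i=1$, let $L\to\infty$ and $n/L\to\rho\in(0,\infty)$. Then $u^C-u^P\to1$. If $\rho<R^*$, then $u^C-u^I\to\ln\bar\mu-H(\bar\mu)<1$. If $\rho>R^*$, then $\liminf(u^C-u^I)/L>0$.
\end{corollary}

\begin{IEEEproof}
The profile $p_i=G^*/n$ gives $u^C\ge\ln(R^*/n)+o(1)$. By Lemma~\ref{lem:anon}(a), an optimal profile then has load $O(\ln L)$. For a small fixed $\gamma$, its $\lceil\gamma L\rceil$ largest actions have a total throughput of at most $M$. The other actions tend to zero uniformly, so their total throughput is at most $R^*+o(1)$ by Lemma~\ref{lem:anon}(b). Applying Jensen's inequality to each group and letting $\gamma\to0$ gives $u^C=\ln(R^*/n)+o(1)$.

In a pricing $NE$ with finite welfare, at most $M$ users have $p_i=1$, and each of the others pays $1$ by Proposition~\ref{prop:price}. The same proposition sustains $p_i=G^*/n$. Hence $u^C-u^P\to1$. The claims on $u^I$ follow from Theorems~\ref{th:below} and~\ref{th:cap}(b).
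\end{IEEEproof}

The two schemes differ in how hard they can punish. When packets are rarely observed, the price $\theta_i/(LT_i)$ of an observed packet can be raised to compensate. Intervention can take away no more than the throughput that the user has.

The value $\varphi(\mu)$ is the fraction of its packets that a compliant user keeps when the device expects to observe $\mu$ of them. It is $0$ for $\mu<1$ and jumps to $1/e$ at $\mu=1$. For $\mu=2$, $5$ and $10$ it is about $0.54$, $0.75$ and $0.83$. Above capacity, the optimal rule on the collision channel serves a user only after an exceptionally low number of collisions. Numerically, $I(1)\approx0.127$.

Just below capacity, identical users should not be treated identically. Let $1<\mu\le(1+\sqrt5)/2$. The rule that passes when $N_\mu=0$, and passes with probability $(\mu-1)/(\mu(2-\mu))$ when $N_\mu=1$, satisfies $\E[g\,(N_\mu+1-\mu)]=0$. As in the proof of Theorem~\ref{th:rule}, this gives $\varphi(\mu)=e^{-\mu}/(2-\mu)$. So $h$ is increasing and strictly convex on this interval, and $H(\bar\mu)>h(\bar\mu)$ in its interior. By Eq.~(\ref{eq:usc}) in Appendix~\ref{app:below}, profiles with equal actions achieve at most $h(\bar\mu)$ there. It is therefore strictly better to divide the users into two classes.

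\section{Conclusions}\label{sec:con}

We studied intervention by a device that observes $L$ slots of a random access channel. For every finite memoryless monitor and every enforceable target up to $1/3$, a threshold on the posterior number of transmissions is optimal among all rules. On symmetric channels, intervention can serve about $R^*L$ users and no more. Below this number it is better than linear pricing, and above it the throughput of the excess users is exponentially small. The failure of intervention in large networks observed in \cite{Source} thus has a counterpart, under actual channel observations, that no choice of rule removes. On the collision channel, a designer must observe about $e$ slots per user, limit admission, or use another instrument such as money.

The results rely on the assumption, shared with \cite{Source}, that users keep one transmission probability and are not coordinated. The bound $1/3$ is used only in the last assertion of Lemma~\ref{lem:key}, and we do not know whether Theorem~\ref{th:rule} needs it. It places no restriction on Theorems~\ref{th:cap}--\ref{th:above}.

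\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{IEEEproof}
We drop the index $i$, so that $p$ is the target action. We write the rule as $g(W)$, where $g$ is the function of a real variable given by Eq.~(\ref{eq:thr}). A subscript $u\in[0,1]$ means that the signals are independent with law $P_u$. The function $\pi$ is always that of the target. The polynomial $F$ is positive on $(0,1)$, and for $q\in(0,1)$ we define
\[
\Psi(q)=\E_qW-\frac{\E_q[Wg(W)]}{F(q)} .
\]
We will express $\Psi$, $F'/F$ and a lower bound on $\Psi'$ through the same three nonnegative numbers, and then integrate.

\emph{Step 1: a decomposition.} Fix $q\in(0,1)$. Let $S=\sum_{t\ge2}\pi(Y_t)$ and $\psi(y)=\E_q[g(\pi(y)+S)]$. Then $\psi$ is a nonincreasing function of $\pi$, and $\E_q\psi=F(q)$. Keeping $q$ and $\psi$ fixed, put
\[
B(u)=-\frac{L}{F(q)}\Cov_u(\pi,\psi),\qquad u\in[0,1].
\]
Let $\chi_0(u)=1-u$, $\chi_1(u)=u$ and $\chi_2(u)=u(1-u)$. By the law of total covariance, $B(u)=\sum_{j=0}^2a_j\chi_j(u)$, where
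\[
(a_0,a_1,a_2)=-\frac{L}{F(q)}\Big(\Cov_0(\pi,\psi),\ \Cov_1(\pi,\psi),\ (\E_1\pi-\E_0\pi)(\E_1\psi-\E_0\psi)\Big).
\]
The covariance of $\pi$ with a nonincreasing function of $\pi$ is nonpositive under any law, so $a_0,a_1\ge0$. By Eq.~(\ref{eq:bayes}), $\E_1f-\E_0f=\Cov_p(\pi,f)/(p(1-p))$ for every $f$. Hence $\E_1\pi\ge\E_0\pi$ and $\E_1\psi\le\E_0\psi$, so $a_2\ge0$ as well. Since $F'(q)=L(\E_1\psi-\E_0\psi)$ and $\Cov_q(W,g(W))=L\Cov_q(\pi,\psi)$, we obtain
\begin{equation}\label{eq:dec}
\Psi(q)=\sum_ja_j\chi_j(q),\qquad -(1-p)\frac{F'(q)}{F(q)}=\frac{B(p)}{p}=\sum_ja_j\frac{\chi_j(p)}{p}.
\end{equation}

\emph{Step 2: a differential inequality.} The numbers $a_j$ depend on $q$. We claim that nevertheless
\begin{equation}\label{eq:diff}
\Psi'(q)\ge\sum_ja_j\chi_j'(q).
\end{equation}
Let $Q$ be the law of $\bY$ under the action $q$, reweighted by $g(W)/F(q)$. Let $v=(P_1-P_0)/P_q$. If $z$ is the right side of Eq.~(\ref{eq:bayes}), then $v=z/(1+(q-p)z)$, so $v$ is an increasing function of $\pi$. Write $\pi_1=\pi(Y_1)$ and $v_1=v(Y_1)$. By the symmetry of the slots,
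\[
\frac{d}{dq}\E_QW=\Cov_Q\Big(W,\sum_tv(Y_t)\Big)=L\Cov_Q(\pi_1,v_1)+L\Cov_Q(S,v_1).
\]

We show that the last covariance is nonpositive. Under the action $q$, $Y_1$ and $S$ are independent. Marking independent copies with a tilde, and symmetrizing in $S$ and $\tilde S$, we get
\begin{multline*}
4F(q)^2\Cov_Q(S,v_1)=\E_q\Big[(v_1-\tilde v_1)(S-\tilde S)\\
\times\big(g(\pi_1+S)g(\tilde\pi_1+\tilde S)-g(\pi_1+\tilde S)g(\tilde\pi_1+S)\big)\Big].
\end{multline*}
The integrand is unchanged when either pair is exchanged, so it suffices to consider $\pi_1>\tilde\pi_1$ and $S>\tilde S$. If $g(\pi_1+S)=0$, the last factor is nonpositive. Otherwise $\pi_1+S\le\kappa$, so $g(\pi_1+\tilde S)=g(\tilde\pi_1+S)=1$, and the last factor is again nonpositive. Thus $\Cov_Q(S,v_1)\le0$.

Next, $\Cov_Q(\pi_1,v_1)$ is the derivative of $\E_u[\pi\psi]/\E_u\psi$ at $u=q$, with $\psi$ fixed. Therefore
\[
\Psi'(q)\ge L\frac{d}{du}\Big(\E_u\pi-\frac{\E_u[\pi\psi]}{\E_u\psi}\Big)\Big|_{u=q}
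=\frac{d}{du}\Big(B(u)\frac{F(q)}{\E_u\psi}\Big)\Big|_{u=q}\ge B'(q).
\]
The last step uses that $B\ge0$ and that $\E_u\psi$ is nonincreasing in $u$. This proves Eq.~(\ref{eq:diff}).

\emph{Step 3: integration.} Fix $\bar q=(1+\delta)p\in(p,1)$. Let $\omega\ge0$ be continuous and piecewise smooth on $[p,\bar q]$, and put $\Delta_j=(\omega\chi_j)'+\chi_j(p)/p$. By Eqs.~(\ref{eq:dec}) and (\ref{eq:diff}),
\[
(\omega\Psi)'-(1-p)(\ln F)'\ge\sum_ja_j\Delta_j .
\]
Eq.~(\ref{eq:dec}) also gives $\Psi(p)=(1-p)\eta$. Hence, if $\omega(\bar q)=0$ and all $\Delta_j\ge0$, integration yields
\begin{equation}\label{eq:int}
\ln F(p)-\ln F(\bar q)\ge\eta\,\omega(p).
\end{equation}

To construct $\omega$, let
\[
\ell_1(q)=\frac{q-p}{q},\qquad\ell_2(q)=\frac{(1-p)(q-p)}{p(1-q)},
\]
so that $0\le\ell_1\le\ell_2$ on $[p,1)$. Expanding the derivatives gives
\begin{equation}\label{eq:id}
\Delta_2-(1-q)\Delta_1=q(\ell_1-\omega),\qquad q\Delta_0-\Delta_2=(1-q)(\ell_2-\omega).
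\end{equation}
Put $k=\bar q-\frac{(\bar q-p)^2}{4(1-p)}$, $q_a=\sqrt{pk}$ and $q_b=(p+\bar q)/2$. Since $p<k<\bar q$, we have $p<q_a<q_b<\bar q$. Define
\[
\omega(q)=\begin{cases}
\dfrac{(1-p)(2q_a-p-q)}{p(1-q)}&\text{if }p\le q\le q_a,\\[2ex]
\dfrac{(1-p)(k-q)}{q(1-q)}&\text{if }q_a\le q\le q_b,\\[2ex]
\dfrac{\bar q-q}{q}&\text{if }q_b\le q\le\bar q .
\end{cases}
\]
On the first interval, $\Delta_0=0$ and $\omega\ge\ell_2$, with equality at $q_a$. On the second, $\Delta_2=0$ and
\[
\ell_2-\omega=\frac{(1-p)(q^2-q_a^2)}{pq(1-q)}\ge0,\qquad\omega-\ell_1=\frac{(q_b-q)(2-q_b-q)}{q(1-q)}\ge0 .
\]
On the third, $\Delta_1=0$ and $0\le\omega\le\ell_1$, with $\omega=\ell_1$ at $q_b$. So $\omega$ is continuous and nonnegative, and Eq.~(\ref{eq:id}) shows that all $\Delta_j\ge0$ on each interval. Finally,
\[
\omega(p)=2\big(\sqrt{k/p}-1\big),\qquad k/p=1+\delta-r\delta^2/4 .
\]
Thus Eq.~(\ref{eq:int}) is Eq.~(\ref{eq:key}). The case $\bar q=1$ follows by continuity.

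\emph{Step 4: the case $p\le1/3$.} Let $y=\ln(1+\delta)$. After squaring, the last assertion of the lemma becomes $4(\delta-y)-y^2>r\delta^2$. We use the bounds $y\le\delta(6+\delta)/(6+4\delta)$ and $y\le\delta/\sqrt{1+\delta}$, both of which follow by comparing derivatives. They give
\[
\frac{4(\delta-y)-y^2}{\delta^2}\ge\frac{6}{3+2\delta}-\frac{1}{1+\delta}=\frac{3+4\delta}{3+5\delta+2\delta^2}.
\]
For $\delta\le2$ the right side exceeds $1/2$, because $3+3\delta-2\delta^2>0$. For $\delta\ge2$ it exceeds $1/\delta$, because $2\delta^2-2\delta-3>0$. This suffices, since $p\le1/3$ gives $r\le1/2$, and $(1+\delta)p\le1$ gives $r\le1/\delta$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:anon}}\label{app:anon}

\begin{IEEEproof}
(a) Nothing is decoded if $|X|>M$, and
\[
\Prob_p(|X|\le M)\le2^M\E_p\big[2^{-|X|}\big]=2^M\prod_j(1-p_j/2)\le2^Me^{-G/2}.
\]

(b) Let $k$ be the number of transmitters among the users with $p_i\le\gamma$, and set $d_0=d_1$. Their total throughput is $\E[kd_{|X|}]\le\E[kd_k]$. Barbour and Hall \cite{BarbourHall} proved that a sum of independent Bernoulli variables with means $p_i$ and total mean $G'>0$ is within total variation distance $(1-e^{-G'})\sum_ip_i^2/G'$ of the Poisson law with mean $G'$. Here this distance is at most $\gamma$. Since $0\le kd_k\le M$, we get $\E[kd_k]\le R(G')+M\gamma$.

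(c) Let $y$ be a signal whose decoded set $D$ contains neither $i$ nor $j$, and let $p_j\ge p_i$. Take a set of transmitters that contains $i$ but not $j$, and replace $i$ by $j$. The new set is at least as likely, and it produces $y$ with the same probability. Hence $\pi_j(y)\ge\pi_i(y)$. At least $J-M$ users with $p_j\ge p_i$ are outside $D$, and $w_i=0$ if $i\in D$. Therefore, for every signal,
\[
0\le(J-M)w_i(y)\le\E_p\big[\,|X|\mid Y=y\big].
\]

All slots with $|X|>M$ give the same signal $y_0$. For the other signals, the right side is at most $M$. For $y_0$ it is at most $b=M+1+G$. To see this, examine the users in order until $M+1$ transmitters are found. The remaining users then add at most $G$ in expectation.

So $\xi=(J-M)(w_i(Y)-w_i(y_0))$ satisfies $|\xi|\le b$, and by (a) it is nonzero with probability at most $2^Me^{-G/2}$. Let
\[
C=\sup_{G\ge0}\,2^M(M+1+G)^2e^{(M+1+G)/4-G/2}<\infty .
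\]
Then $\Var(\xi)\le C$, and for $0\le s\le1/4$
\[
\ln\E\big[e^{-s(\xi-\E\xi)}\big]\le\E\big[e^{-s\xi}-1+s\xi\big]\le s^2\,\E\big[\xi^2e^{|\xi|/4}\big]\le Cs^2 .
\]
The claim follows, because $(J-M)V_i$ is a sum of $L$ independent copies of $\xi-\E\xi$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:below}}\label{app:below}

\begin{IEEEproof}
\emph{Properties of $\varphi$.} Clearly $\varphi\le1$. Taking $\lambda$ large gives $\varphi(\mu)=0$ for $\mu<1$ and $\varphi(1)=1/e$. For $\mu>1$, the expectation in Eq.~(\ref{eq:phi}) is at least $e^{-\mu}(1+\lambda(\mu-1))$. So $\lambda$ can be restricted to a bounded interval, locally uniformly in $\mu$. Hence the infimum is attained, and $\varphi$ is continuous on $(1,\infty)$.

For $\mu>1$, the variable $g=(1-1/\mu)^{N_\mu}$ satisfies $\E g=1/e$ and $\E[g\,(N_\mu+1-\mu)]=0$. The argument of Lemma~\ref{lem:foc} gives $\varphi(\mu)>1/e$, with strict inequality because $0<g<1$ whenever $N_\mu\ge1$. Thus $\ln\mu-1<h(\mu)\le H(\mu)\le\ln\mu$ for $\mu>1$.

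\emph{Lower bound.} The function $H$ is continuous at $\bar\mu>1$, and $H(\mu)$ is the supremum of the averages of $h$ over two-point laws with mean $\mu$. Also, $h\ge h(1)$ on $[1,\infty)$. So for every $\epsilon>0$ there are $\mu',\mu''>1$ and $\beta\in[0,1]$ with
\[
\nu:=\beta\mu'+(1-\beta)\mu''<\bar\mu,\qquad\beta h(\mu')+(1-\beta)h(\mu'')\ge H(\bar\mu)-\epsilon .
\]
Since $\rho\nu<R^*$, there is $G>0$ with $R(G)=\rho\nu$. Give $\lfloor\beta n\rfloor$ users the value $\mu_i=\mu'$ and the others the value $\mu_i=\mu''$, and set $p_i=\mu_iG/(\rho\nu L)$. The number of transmitters other than $i$ converges to a Poisson variable with mean $G$. Hence $T_i/p_i\to R(G)/G$, and $LT_i\to\mu_i$.

Apply Theorem~\ref{th:rule} to user $i$ with the binary signal $\one\{i\in D\}$, which the device can compute. For this signal,
\[
W_i-m_i=\frac{1-p_i}{1-T_i}\big(N_i+1-(L+1)T_i\big).
\]
The binomial variable $N_i$ converges in law to $N_{\mu_i}$, with convergence of the means. As above, the event $N_i=0$ confines $\lambda$ in Eq.~(\ref{eq:Phi}) to a bounded interval. Therefore $\Phi_i\to\varphi(\mu_i)$, and $\liminf(u^I+\ln L)\ge H(\bar\mu)-\epsilon$.

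\emph{Upper bound.} Use the finest signal. By the lower bound, it suffices to consider $NE$s with $\frac1n\sum_i\ln(LT_i^I)\ge-2$. In such an $NE$ all throughputs are positive, and the load is $O(\ln L)$ by Lemma~\ref{lem:anon}(a). Number the users so that $p_1\ge p_2\ge\cdots$. Fix $\gamma\in(0,\rho)$, and let $J=\lceil\gamma L\rceil$ and $\mu_i=LT_i(p)$. Uniformly in $i>J$ we have $p_i\to0$ and, by Lemma~\ref{lem:anon}(c), $\Var(V_i)\to0$.

Consider any sequence of users $i>J$ along which $\mu_i\to\mu\in(0,\infty)$. By Eq.~(\ref{eq:split}), $W_i-m_i$ converges in law to $N_\mu+1-\mu$, with bounded second moments. Using Lemma~\ref{lem:foc} with each fixed $\lambda$, we obtain
\begin{equation}\label{eq:usc}
\limsup F_i\le\varphi(\mu).
\end{equation}
Let $\ell(\mu)=H(\bar\mu)+b(\mu-\bar\mu)$ be a supporting line of $H$ at $\bar\mu$. Since $H$ is unbounded above, $b>0$. Hence $\ln\mu-\ell(\mu)\to-\infty$ as $\mu\to0$ or $\mu\to\infty$. Passing to subsequences, we conclude from this and Eq.~(\ref{eq:usc}) that
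\[
\ln(\mu_iF_i)\le\ell(\mu_i)+o(1)\qquad\text{uniformly in }i>J .
\]

By Lemma~\ref{lem:anon}(b), $\sum_{i>J}\mu_i\le(R^*+o(1))L=\bar\mu n+o(n)$. The first $J$ users have a total throughput of at most $M$, so $\sum_{i\le J}\ln\mu_i\le J\ln(M/\gamma)$ by Jensen's inequality. Altogether,
\[
\frac1n\sum_{i=1}^n\ln(LT_i^I)\le H(\bar\mu)+\frac{\gamma}{\rho}\Big(\ln\frac M\gamma-\ell(0)\Big)+o(1).
\]
Letting $\gamma\to0$ completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:above}}\label{app:above}

\begin{IEEEproof}
In an $NE$ with finite welfare and $n\ge2$, all actions lie in $(0,1)$. With the notation of Eq.~(\ref{eq:Wcol}), put
\[
x_i=\frac{m_i}{Lp_i(1-b_i)}=\frac{1+1/L-1/(Lp_i)}{1-b_i}.
\]

\emph{Lower bound.} Fix $G>\rho$ and let $p_i=G/n$. Then $\zeta\to\zeta(G)$ and $x_i\to x(G)\in(0,1)$. By Eq.~(\ref{eq:Wcol}), the event that $N_i=0$ and $K=\lfloor Lx_i\zeta\rfloor$ implies $W_i\le m_i$. Given $K$, the probability that $N_i=0$ is at least $(1-T_i/(1-\zeta))^L$, which is bounded away from zero. Stirling's formula gives
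\[
\Phi_i(p)\ge\Prob_p(W_i\le m_i)\ge\exp\big(-L\kl(x(G)\zeta(G),\zeta(G))-o(L)\big).
\]
Also $\ln T_i=o(L)$. Theorem~\ref{th:rule} and continuity in $G$ now give $\liminf u^I/L\ge-I(\rho)$.

\emph{Upper bound.} Take a sequence of $NE$s with finite welfare. Let $Q_i$ be the law of $\bY$ reweighted by $g_i/F_i$. By Eqs.~(\ref{eq:foc}) and (\ref{eq:Wcol}),
\begin{equation}\label{eq:EK}
0\le\E_{Q_i}K\le Lx_i\zeta .
\end{equation}
In particular $x_i\ge0$, that is, $p_i\ge1/(L+1)$. By passing to a subsequence, we may assume that the load $G=\sum_jp_j$ is bounded or tends to infinity.

\emph{Case 1: $G$ is bounded.} By Jensen's inequality, $F_i\le e^{\lambda Lx_i\zeta}\,\E_p[e^{-\lambda K}]$ for all $\lambda\ge0$. Optimizing over $\lambda$ gives $F_i\le e^{-L\Lambda(x_i,\zeta)}$, where
\[
\Lambda(x,\zeta)=\kl(\min\{x,1\}\zeta,\zeta).
\]
This function is continuous on $[0,\infty)\times(0,1)$, and it is convex and nonincreasing in $x$. It is nondecreasing in $\zeta$, because thinning two Bernoulli laws by a common factor cannot increase their divergence.

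Call a user light if $p_i\le L^{-1/2}$. There are $n'=n-O(\sqrt L)$ light users. Along a subsequence, their load $G'$ converges to some $G_0$, and $G_0\ge\rho$ because $p_i\ge1/(L+1)$. The number of light transmitters converges to a Poisson variable with mean $G_0$. Hence $\zeta\ge\zeta(G_0)-o(1)$, and $1-b_i\ge1-e^{-G_0}-o(1)$ uniformly over the light users. The average of $1/p_i$ over these users is at least $n'/G'$, so the average of $x_i$ is at most $x(G_0)+o(1)$. By convexity and monotonicity,
\[
-\frac1{nL}\sum_i\ln T_i^I\ge\frac1n\sum_{i\text{ light}}\Lambda(x_i,\zeta)\ge\Lambda\big(x(G_0),\zeta(G_0)\big)-o(1)\ge I(\rho)-o(1).
\]

\emph{Case 2: $G\to\infty$.} Now $b_i\le e^{1-G}$ and $1-\zeta\le(1+G)e^{1-G}$. Once $b_i\le1/2$, Eq.~(\ref{eq:EK}) gives
\[
\E_{Q_i}[L-K]\ge L(1-x_i)\ge1/p_i-1-2Lb_i .
\]
Fix $\gamma\in(0,1)$ and let $\lambda=(1-\gamma)G$. We have $\ln\E_p[e^{\lambda(L-K)}]\le L(1-\zeta)e^\lambda$. By Jensen's inequality, uniformly in $i$,
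\[
\ln F_i\le-\lambda\big(1/p_i-1-2Lb_i\big)+L(1-\zeta)e^{\lambda}\le-\lambda/p_i+\lambda+o(L).
\]
Since $\ln T_i\le1-G$, it follows that $\ln T_i^I\le-(1-\gamma)G/p_i+o(L)$. The average of $G/p_i$ over all users is at least $n$. Letting $\gamma\to0$, we obtain $\limsup\frac1{nL}\sum_i\ln T_i^I\le-\rho$.

As $G\to\infty$ we have $1-x(G)\zeta(G)\sim\rho/G$ and $-\ln(1-\zeta(G))\sim G$. Hence $\kl(x(G)\zeta(G),\zeta(G))\to\rho$, and so $I(\rho)\le\rho$.

In both cases $\limsup u^I/L\le-I(\rho)$. Finally, $I(\rho)>0$ by Theorem~\ref{th:cap}(b).
\end{IEEEproof}

\end{document}
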